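# On flipping a quadrotor on the spot under actuator constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The room that a quadrotor needs to go from hover to an upside-down attitude and back to hover is studied. The standard rigid-body model is used: each rotor thrust lies in $[0,f_{max}]$ and may change instantly, and there is no drag and no limit on the angular rate. When the thrust axis is a principal axis of inertia, the room can be made arbitrarily small above a critical thrust-to-weight ratio. If two principal moments are equal, this ratio is exactly $\pi$. For such vehicles, above $\pi$ the least room for a flip of duration $T$ is of order $T^{-2}$, and below $\pi$ the limiting tilt attainable on the spot is found exactly. With three distinct moments, the critical ratio is $1$ if the thrust axis is the intermediate axis. If it is the major or minor axis, the ratio is strictly larger than $\pi$ and has an explicit upper bound. If the thrust axis is not principal, no ratio suffices. The maneuvers are open loop, and their spin rate necessarily grows without bound as the room shrinks.

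## I. Introduction

A quadrotor with fixed-pitch propellers pushes along one body axis, in one direction only. Whenever that axis points below the horizon, the vehicle accelerates downward. Its torque is bounded, so it cannot start and stop a rotation instantly. It is therefore natural to expect that every flip needs a definite amount of room.

Geometric controllers execute flips by suspending position tracking for a short time [2], [3]. Prioritized thrust mixing handles rotor saturation [4]. Multiple flips have been obtained by learning [5]. More recently, a double flip was flown within 1.8 m of height [6], and 14 consecutive flips were flown near a fixed point with a thrust-to-weight ratio of 4.1 [7]. Recent tracking theorems cover saturated feedback whose commanded force points upward [8], and references through free fall when the thrust has no upper bound [9]. These works provide particular maneuvers and controllers. We know of no result that decides whether the room needed for a flip has a positive infimum over all admissible inputs.

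The starting point here is the work of Ramp and Papadopoulos [1]. They observe that the attitude dynamics are overactuated, and use the null space of the torque allocation to respect the rotor limits while staying "close" to a commanded position. Their simulated flip strays by about 1.55 m. How close the vehicle could stay is left open.

We show that it can often stay arbitrarily close, and we determine how this depends on the inertia. The vehicle first spins up about its thrust axis, which costs no room. A small torque then slowly opens the spin into a wider and wider cone, until the thrust axis passes through the downward vertical. Meanwhile the null-space input of [1] is modulated so that the mean force balances the weight. Conversely, a flip in little room must pass through a family of nearly torque-free motions, and the least favorable of them limits what is possible.

Several ingredients are known. Hovering on average while spinning was developed by Mueller and D'Andrea [10]. The free rigid body and its intermediate-axis instability are classical [11], [12]. So are steering a rigid body with small torques through recurrence [13] and the use of convex separation in linear control [14]. The contribution is the critical ratio, the tilt limit and the room–time law, with the constructions and obstructions that prove them.

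Section II gives the model and Section III the main result. Section IV treats vehicles with a repeated moment of inertia, and Section V those with three distinct moments. Section VI evaluates the formulas. The auxiliary Propositions 1–3 are proved in the Appendix.

## II. Quadrotor Kinetics Model

We use the model of [1], with inertial frame $\{E_1,E_2,E_3\}$, $E_3$ pointing up, and body frame $\{e_1,e_2,e_3\}$. Units are chosen so that the mass and the gravity constant equal $1$.

**Table I. Variables.**

| Symbol | Meaning |
|---|---|
| $x,\ v$ | Position and velocity of the center of mass |
| $R,\ \omega$ | Attitude and body angular velocity |
| $J,\ \Pi=J\omega$ | Inertia matrix (positive definite) and body angular momentum |
| $b=Re_3$ | Thrust direction |
| $f,\ u$ | Collective thrust and control moment |
| $d,\ b_T>0$ | Arm length and torque coefficient |
| $\kappa=4f_{max}>1$ | Thrust-to-weight ratio |

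With $S(\cdot)$ the cross product map, the equations of motion are

$$\ddot x=fb-E_3,\qquad \dot\Pi=\Pi\times J^{-1}\Pi+u,\qquad \dot R=RS(\omega).\tag{1}$$

The rotor thrusts $F=(f_1,\dots,f_4)$ are measurable functions with values in $[0,f_{max}]^4$, and

$$f=\sum_i f_i,\qquad u=AF,\qquad A=\begin{bmatrix}0&d&0&-d\\-d&0&d&0\\-b_T&b_T&-b_T&b_T\end{bmatrix}.$$

Hence $f_i=f/4+(A^{\#}u)_i$, where $A^\#$ is the pseudoinverse. Only two consequences are needed. There are constants $U,c_0>0$ such that

$$(f,u)\text{ admissible}\ \Rightarrow\ 0\le f\le\kappa,\ \ |u|\le U,\tag{2}$$

$$|u|\le c_0\min(f,\kappa-f)\ \Rightarrow\ (f,u)\text{ admissible}.\tag{3}$$

Both are unchanged by a rotation of the body frame about $e_3$. When $e_3$ is a principal axis we therefore take $J=\mathrm{diag}(J_1,J_2,J_3)$.

A *flight* is a solution of (1) with admissible inputs. *Hover* is the state $x=v=\omega=0$, $R=I$. A *maneuver* is a flight from hover to hover, and its *room* is $\max_t|x(t)|$. The *tilt* is the angle between $b$ and $E_3$. A *flip* is a maneuver with $b=-E_3$ at some instant.

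A *free motion* is a solution of the attitude equations with $u=0$ and $|\Pi|=1$. For $\Pi\ne0$ we write

$$n=\frac{R\Pi}{|\Pi|},\qquad w=b\cdot n=\frac{\Pi_3}{|\Pi|},\qquad H=\frac{\Pi\cdot J^{-1}\Pi}{|\Pi|^2}.$$

Free motions conserve $n$ and $H$. Along any flight,

$$\Big|\frac{d}{dt}|\Pi|\Big|\le U,\qquad |\dot n|+|\dot H|=O(1/|\Pi|).\tag{4}$$

Two elementary operations begin and end our maneuvers.

- *Spin-up and spin-down.* A *level spin* has $b=E_3$ and $\omega\parallel e_3$. If $e_3$ is principal, then $f=1$ and a small yaw torque connect the hover attitude at rest to any level spin of rate $\Omega\ge1$, in either direction. This takes time $O(\Omega)$, with $\ddot x=0$.
- *Final correction.* The linearization at hover is controllable and the hover input is interior. A state at a small distance $\varepsilon$ from hover can thus be steered to hover in unit time, with state and input deviations $O(\varepsilon)$.

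## III. The Critical Thrust-to-Weight Ratio

Let $\rho(T)$ be the infimum of the room over flips of duration at most $T$. The vehicle *flips on the spot* if $\rho(T)\to0$ as $T\to\infty$. Increasing $f_{max}$ preserves this property. The *critical ratio* $\kappa^*$ is the infimum of the values $\kappa>1$ for which it holds.

Suppose that the moments are distinct and $J_3$ is the largest or the smallest. Put $D_i=|1/J_i-1/J_3|$, and label the axes so that $D_1>D_2$. Let $J_-$ and $J_+$ be the smaller and the larger of $J_1,J_2$. Define

$$q=\sqrt{D_2/D_1},\qquad r=J_-/J_+,\qquad \mu=J_+D_1\sqrt{1-q^2},$$

$$\xi_0=\frac1\mu\log\frac{2}{1+e^{-\pi\mu}}\in\Big(0,\frac\pi2\Big),\qquad \bar\kappa=\frac{\pi}{qr\sin\xi_0}.\tag{5}$$

Note that $\bar\kappa\to\pi$ as $J_2\to J_1\ne J_3$.

**Theorem.** For the model of Section II, with any $d,b_T>0$, the following hold.

1. If $e_3$ is a principal axis and $J$ has a repeated eigenvalue, then $\kappa^*=\pi$. For $\kappa>\pi$, $\rho(T)$ lies between two positive multiples of $T^{-2}$ for all large $T$. For $1<\kappa<\pi$, define $\theta^*\in(0,\pi)$ by
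$$\tan^2\frac{\theta^*}{2}=\max_{1\le a\le\kappa}\ \frac{a-1}{a+1}\cdot\frac{\pi+\kappa\sin(\pi a/\kappa)}{\pi-\kappa\sin(\pi a/\kappa)}.\tag{6}$$
Every tilt below $\theta^*$ is reached by maneuvers of arbitrarily small room, and no tilt above $\theta^*$ is.
2. If the moments are distinct and $e_3$ is the intermediate axis, then $\kappa^*=1$.
3. If the moments are distinct and $e_3$ is the major or the minor axis, then $\pi<\kappa^*\le\bar\kappa$.
4. If $e_3$ is not a principal axis, then $\kappa^*=\infty$.

Part 1 follows from Propositions 4–6, part 2 from Proposition 7, and part 3 from Propositions 8 and 10. We begin with part 4 and the need for a fast spin.

**Proposition 4.**

(i) Every flip has room at least $\pi^2/(16\max|\omega|^2)$. Hence $\rho(T)\ge\big(\pi\lambda_{min}(J)/(4UT)\big)^2$.

(ii) For each $M$, the room of the flips with $|\omega\cdot e_3|\le M$ has a positive lower bound. This includes all pure roll and pitch flips.

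(iii) If $e_3$ is not principal, the room of all flips has a positive lower bound.

**Proof.**

(a) *Falling time.* Let $b(t_0)=-E_3$ and $\tau=\pi/(2\max|\omega|)$. For $|t-t_0|\le\tau$ we have $b\cdot E_3\le0$, so $\ddot x_3\le-1$. Thus
$$x_3(t_0+\tau)-2x_3(t_0)+x_3(t_0-\tau)\le-\tau^2,$$
and the room is at least $\tau^2/4$. By (4), $|\omega|\le UT/\lambda_{min}(J)$. This proves (i).

(b) *Bounded spin.* Suppose that flips as in (ii) or (iii) have rooms tending to zero. In case (ii) take $M'=M+1$. In case (iii) take $M'$ with $M'^2|e_3\times Je_3|>U$. By Proposition 1, only finitely many of the flips can reach $|\omega|=M'$. The others have $|\omega|<M'$ throughout. Proposition 1, applied at the instants when $b=-E_3$, then gives a contradiction. ∎

## IV. Exploiting Gyroscopic Motion with a Repeated Moment

In this section $e_3$ is principal, and the axes are labeled so that $J_1=J_2$ or $J_1=J_3$.

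### A. Thrust allocation on a cone

Let $b$ turn uniformly, with azimuth $\phi$, on a cone of half-angle $\beta\le\pi/2$ whose axis makes an angle $\alpha$ with $E_3$. Apply a thrust $\chi(\phi)\in[0,\kappa]$. Write $\langle\cdot\rangle$ for the mean over $\phi$, and set
$$a=\langle\chi\rangle,\qquad c=|\langle\chi e^{i\phi}\rangle|.$$
For given $a$, the value of $c$ is largest when $\chi$ equals $\kappa$ on one arc and $0$ elsewhere. The attainable pairs are therefore

$$0\le a\le\kappa,\qquad 0\le c\le\frac\kappa\pi\sin\frac{\pi a}{\kappa}.\tag{7}$$

Every interior point of (7) equals $(\langle\chi\rangle,\langle\chi\cos\phi\rangle)$ for a smooth even $\chi$ with values in $(0,\kappa)$. Indeed, these pairs form a convex set whose closure contains (7).

If the mean force equals $E_3$, then

$$\cos\alpha=a\cos\beta,\qquad\sin\alpha=c\sin\beta.\tag{8}$$

For $a>c$ these equations give

$$\cos^2\beta=\frac{1-c^2}{a^2-c^2},\qquad\sin^2\beta=\frac{a^2-1}{a^2-c^2},\qquad\cos(\alpha+\beta)=\frac{1-ac}{a-c}.\tag{9}$$

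The largest tilt on the cone is $\theta(a,c)=\alpha+\beta$. It equals $\pi$ when $c=1$, while for $c<1$,

$$\tan^2\frac{\theta(a,c)}2=\frac{(a-1)(1+c)}{(a+1)(1-c)}.\tag{10}$$

For $\kappa<\pi$, the maximum of (10) over (7) with $a\ge1$ is (6).

### B. Opening the cone

**Proposition 5.** Let $(a,c)$ be an interior point of (7) with $a>1$ and $c\le1$. For every large $\Omega$ there is a maneuver of duration $O(\Omega)$ and room $O(\Omega^{-2})$ that reaches the tilt $\theta(a,c)$. Its rotor thrusts stay away from $0$ and $f_{max}$ by a margin independent of $\Omega$.

**Proof.**

(a) *A family of balanced cones.* Take a smooth even $\chi$ for $(a,c)$ as above. For $0\le s\le\pi/2$ set
$$\chi_s=\cos^2s+\chi\sin^2s,\qquad a_s=1+(a-1)\sin^2s,\qquad c_s=c\sin^2s.$$
The values of $\chi_s$ lie in a fixed compact subset of $(0,\kappa)$, and $a_s>c_s$. Define $\alpha(s),\beta(s)\in[0,\pi/2]$ from $(a_s,c_s)$ by (8) and (9). They vanish at $s=0$. They are smooth, because
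$$\sqrt{a_s^2-1}=\sin s\,\sqrt{(a-1)(a_s+1)},$$
and because $\sqrt{1-c_s^2}=\cos s\,\sqrt{1+c_s}$ when $c=1$.

(b) *Attitude command.* Fix a smooth $s:[0,1]\to[0,\pi/2]$ that vanishes near the endpoints and equals $\pi/2$ on $[1/3,2/3]$. For $0<\nu\le1$ and $0\le t\le\Omega/\nu$, put $\tau=\nu t/\Omega$, $s=s(\tau)$ and $\phi=\Omega t$. With $R_i(\gamma)=\exp(\gamma S(e_i))$, command

$$R=R_2(-\alpha)R_3(\phi)R_2(\beta)R_3(\psi),\qquad f=\chi_s(\phi),$$

$$\dot\psi=\Omega\,(J_1/J_3-1)\cos\beta,\qquad\psi(0)=0.$$

This motion starts and ends in a level spin of rate $\Omega J_1/J_3$. It has tilt $\theta(a,c)$ whenever $s=\pi/2$ and $\phi\equiv\pi \pmod{2\pi}$.

(c) *Boundedness of the moment.* Let $n_0=R_2(-\alpha)e_3$. Then
$$\omega=\Omega R^Tn_0+\dot\psi e_3+\tilde\omega,\qquad\tilde\omega=-\dot\alpha R^TE_2+\dot\beta R_3(-\psi)e_2,$$
and $R^Tn_0=R_3(-\psi)(-\sin\beta,0,\cos\beta)^T$. Either $J_1=J_2$, or $J_1=J_3$ and $\psi\equiv0$. In both cases
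$$RJ\omega=J_1\Omega n_0+RJ\tilde\omega.$$
We have $|\dot n_0|+|\tilde\omega|=O(\nu/\Omega)$, $|\dot R|=O(\Omega)$ and $|\dot{\tilde\omega}|=O(\nu)$. Since $Ru=\frac d{dt}(RJ\omega)$, it follows that $|u|=O(\nu)$, uniformly in $\Omega\ge1$. Fix $\nu$ so small that (3) holds with $c_0/2$ in place of $c_0$. This gives the thrust margin.

(d) *Boundedness of the position.* The vector $b$ does not depend on $\psi$, so $\ddot x=G(\tau,\phi)$ for a smooth function $G$ independent of $\Omega$. By (8), $G$ has zero mean in $\phi$. It vanishes for $\tau$ near $0$ and $1$. Let $G_j$ be its $j$-th zero-mean antiderivative in $\phi$, and set
$$y=\Omega^{-2}G_2-2\nu\Omega^{-4}\partial_\tau G_3.$$
Using $d/dt=\Omega\partial_\phi+(\nu/\Omega)\partial_\tau$, we get $\ddot y=G+O(\Omega^{-4})$. Also $y$ vanishes near both ends of the time interval. Starting from $x=v=0$, we obtain $x=O(\Omega^{-2})$ throughout, and a final velocity $O(\Omega^{-3})$.

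(e) *Return to hover.* Precede the motion by a spin-up and follow it by a spin-down. The spin-down adds a drift $O(\Omega^{-3})\cdot O(\Omega)$. The final correction removes the remaining error within room $O(\Omega^{-2})$. ∎

For $\kappa>\pi$, the choice $(a,c)=(\kappa/2,1)$ gives $\rho(T)=O(T^{-2})$. In the middle of this maneuver $\alpha=\beta=\pi/2$, so the vehicle performs ordinary $360^\circ$ rotations about a horizontal axis. For $\kappa<\pi$, the proposition gives every tilt below $\theta^*$.

### C. The tilt limit

**Proposition 6.** Let $1<\kappa<\pi$. For any maneuvers whose rooms tend to zero, the upper limit of their maximal tilts is at most $\theta^*$.

**Proof.**

(a) *Limit cones are balanced.* Take instants $t_k$ with $|\Pi_k(t_k)|\to\infty$. If $J_1\ne J_2$, assume also that the components $\Pi_2$ are bounded at these instants. Pass to a subsequence along which $(n_k,w_k)(t_k)\to(n,w)$.

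From (1),
$$\dot w=(1/J_2-1/J_1)\,\Pi_1\Pi_2/|\Pi|+O(1/|\Pi|),$$
and $\dot\Pi_2=u_2$ when $J_1=J_3$. Hence the functions $w_k$ are uniformly Lipschitz on $[t_k-1,t_k]$. By (4), Proposition 2 applies to the set $K$ of normalized states with these values of $n$ and $w$, and with $\Pi_2=0$ if $J_1\ne J_2$.

Every free motion starting in $K$ satisfies $\dot b=n\times b/J_1$. Taking $T_0=2\pi J_1$ in Proposition 2 yields
$$\kappa\langle(p\cdot b)_+\rangle\ge p\cdot E_3\quad\text{for all }p,$$
where the mean is over the circle $b\cdot n=w$. The left side is the support function of the compact convex set $\{\langle\chi b\rangle:0\le\chi\le\kappa\}$. This set therefore contains $E_3$.

So (8) holds for the cone with axis $\pm n$ and $\cos\beta=|w|$. By (7), $c<1$. The identity $a^2\cos^2\beta+c^2\sin^2\beta=1$ then forces $w\ne0$ and $a\ge1$. By (10), every tilt on the circle is at most $\theta^*$.

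(b) *Boundedness of $\Pi_2$ when $J_1=J_3\ne J_2$.* Choose $M$ with $|1/J_2-1/J_1|(M-U)>\pi$. Suppose that infinitely many of the maneuvers reach $|\Pi_2|=M$. By Proposition 1, $|\Pi|\to\infty$ at those instants. During the preceding unit of time, $M-U\le|\Pi_2|\le M+U$, and by (1) the vector $(\Pi_1,\Pi_3)$ turns through more than $\pi$ for large $k$. Thus $w=0$ at some instant with bounded $\Pi_2$, contrary to (a).

(c) *Conclusion.* Consider the instants of maximal tilt. Along a subsequence with bounded $\Pi$, the tilt tends to zero by Proposition 1. Along a subsequence with $|\Pi|\to\infty$, steps (a) and (b) apply. ∎

## V. Vehicles with Three Distinct Moments

Throughout this section $e_3$ is principal.

### A. Scaling and splicing

To flip on the spot, it suffices to find, for every small $\eta>0$, a solution of (1) such that:

- it starts in the level spin $\Pi=e_3$ with $x=v=0$;
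- it passes through $b=-E_3$;
- it ends in the level spin $\Pi=e_3$ with $v=o(1)$;
- it satisfies

$$|u|\le c_0\eta\min(f,\kappa-f),\qquad\max|x|=o(1/\eta).\tag{11}$$

Indeed, $\eta x(t/\sqrt\eta)$ and $R(t/\sqrt\eta)$ solve (1) with the same thrust values and the moment divided by $\eta$. By (3) this is a flight, and its position is $o(1)$. Its final velocity is $o(\sqrt\eta)$, and the spin-down lasts $O(1/\sqrt\eta)$. Adding the spin-up, the spin-down and the final correction gives a flip of room $o(1)$.

Next, let $R^{(1)},R^{(2)}$ be free motions whose states at $t=0$ are within a small distance $\varepsilon$. With a fixed smooth step $\iota$ from $0$ to $1$, constant near the ends of $[0,1]$, set
$$R=R^{(1)}\exp\big(\iota(t)\log(R^{(1)T}R^{(2)})\big).$$
This passes from the first motion to the second in unit time. It stays within $O(\varepsilon)$ of both in $C^2$, so its moment is $O(\varepsilon)$. We call it a *splice of size $\varepsilon$*.

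### B. Thrust along the intermediate axis

**Proposition 7.** If $e_3$ is the intermediate axis, the vehicle flips on the spot for every $\kappa>1$.

**Proof.**

(a) *Attitude.* On the sphere $|\Pi|=1$, the points $\pm e_3$ are hyperbolic saddles of Euler's equation, joined by heteroclinic orbits in both directions [11], [12]. Take free motions with $n=E_3$ over one orbit from $e_3$ to $-e_3$ and one orbit back. Along them $b\cdot E_3=\Pi_3$.

Truncate both at distance $\eta^2$ from the saddles. Their durations are $O(\log(1/\eta))$, and their end states are within $O(\eta^2)$ of the steady spins with $n=E_3$ and $b=\pm E_3$. Each of these two spins is a single periodic orbit, so any phase on it is reached by a bounded wait. Four splices give a motion from level spin to level spin through $b=-E_3$. It has duration $h=O(\log(1/\eta))$ and moment $O(\eta^2)$.

(b) *Position.* During this motion use $f=C\eta$, with a constant $C$ large enough for the moment bound in (11). The vehicle gains a horizontal velocity $O(\eta h)$ and a downward velocity $O(h)$. Back in level spin, $f=\kappa$ and $u=0$ remove the downward velocity in time $O(h)$. The total displacement is $O(h^2)$, so Section V-A applies. ∎

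### C. Free motions about the major or minor axis

From now on $J_3$ is the largest or the smallest moment, and the notation of (5) is used. For $|\Pi|=1$ define
$$\sigma^2=\Pi_1^2/q^2+\Pi_2^2=|H-1/J_3|/D_2.$$
For other $\Pi\ne0$, normalize first. The value $\sigma=0$ corresponds to spin about $e_3$, and $\sigma=1$ to the separatrix.

On a free motion with $0<\sigma<1$, write $\Pi_1=q\sigma\cos\psi$, $\Pi_2=\sigma\sin\psi$ and $w=\cos\beta$. Let $\phi$ be the azimuth of $b$ about $n$. Euler's equation and the identity $\dot\phi\sin^2\beta=n\cdot(b\times\dot b)=\Pi_1\omega_1+\Pi_2\omega_2$ give

$$w^2=1-\sigma^2+\sigma^2(1-q^2)\cos^2\psi,\qquad q\sigma\le\sin\beta\le\sigma,\qquad|\dot\psi|=\sqrt{D_1D_2}\,|w|,\tag{12}$$

$$\dot\phi=\frac{q^2\cos^2\psi/J_1+\sin^2\psi/J_2}{q^2\cos^2\psi+\sin^2\psi}\in\Big[\frac1{J_+},\frac1{J_-}\Big].\tag{13}$$

In particular, $w$ keeps its sign. The period of $\Pi$ is
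$$P(\sigma)=(D_1D_2)^{-1/2}\int_0^{2\pi}\frac{d\psi}{|w|}.$$
It is bounded away from zero, tends to infinity as $\sigma\to1$, and is $O(\log\frac2{1-\sigma})$. With a bar denoting the mean over a period,

$$\overline{|w|}=\frac{2\pi}{\sqrt{D_1D_2}\,P},\qquad\overline{w^2}\ge\frac{4\sqrt{1-q^2}}{\sqrt{D_1D_2}\,P}.\tag{14}$$

The second bound uses $|w|\ge\sqrt{1-q^2}\,|\cos\psi|$. We also have
$$|\dot w|=D_1(1-q^2)q\sigma^2|\sin\psi\cos\psi|,\qquad\sin^2\beta\ge q\sigma^2|\sin\psi|.$$
For $w>0$ these three estimates give

$$\Big|\frac{d}{d\phi}\log\cot\beta\Big|=\frac{|\dot w|}{w\,\dot\phi\,\sin^2\beta}\le\mu.\tag{15}$$

Fixing $n$, $\sigma$ and the sign of $w$ defines an invariant torus with coordinates $(\psi,\phi)$. By (12) and (13), the increment of $\phi$ over one period is continuous and strictly increasing in $\sigma$. It is thus an irrational multiple of $2\pi$ for a dense set of $\sigma$, which we call *nonresonant*. On a nonresonant torus the return map is an irrational rotation. Every orbit is then dense, and time averages of continuous functions converge uniformly to the mean over the period and over $\phi$.

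### D. A barrier above $\pi$

**Proposition 8.** The critical ratio satisfies $\kappa^*>\pi$.

**Proof.**

(a) *An unfavorable torus.* By (14), there is a nonresonant $\sigma_*$ near $1$ with $\overline{w^2}>\pi^2\big(\overline{|w|}\big)^2$. Put
$$\underline\kappa=\pi\Big(1-\overline{w^2}+\pi^2\big(\overline{|w|}\big)^2\Big)^{-1/2}>\pi.$$
Let $n$ make any angle $\alpha$ with $E_3$, and measure $\phi$ from the plane of $n$ and $E_3$. Then
$$(b\cdot E_3)_+\le|\cos\alpha|\,|w|+\sin\alpha\sin\beta\,(\cos\phi)_+.$$
By the Cauchy–Schwarz inequality and $\big(\overline{\sin\beta}\big)^2\le1-\overline{w^2}$, the torus mean of $(b\cdot E_3)_+$ is at most $1/\underline\kappa$.

Suppose now that $\kappa<\underline\kappa$ and that there are flips whose rooms tend to zero. Let $b_k(t_k)=-E_3$. By Proposition 1, $|\Pi_k(t_k)|\to\infty$. Let $s_k<t_k$ be the last earlier instant with $|\Pi_k|=1$. Proposition 1 also gives $\sigma_k(s_k)\to0$.

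(b) *The torus cannot be reached.* Suppose that $\sigma_k=\sigma_*$ at some instant of $[s_k,t_k]$ for infinitely many $k$. There $|\Pi_k|\ge1$, so Proposition 1 forces $|\Pi_k|\to\infty$. Pass to a subsequence along which $n_k$ converges. By (4), Proposition 2 applies to the two tori with the limiting $n$ and $\sigma=\sigma_*$. Taking $p=E_3$ and letting $T_0\to\infty$ gives $\kappa/\underline\kappa\ge1$, which is false.

(c) *There is no inversion before the torus.* Hence $\sigma_k(t_k)<\sigma_*$ for large $k$, and $|w_k(t_k)|\ge\sqrt{1-\sigma_*^2}$. Along a subsequence, $n_k(t_k)\to n$ and $w_k(t_k)$ has a fixed sign $\epsilon$. Apply Proposition 2 to the invariant set of normalized states with this $n$, this sign of $w$, and $\sigma\le\sigma_*$. Take $p=-\epsilon n$. On that set $p\cdot b<0$, whereas $p\cdot E_3=\lim|w_k(t_k)|>0$. This is a contradiction. ∎

### E. Flipping above $\bar\kappa$

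The free motions now have two frequencies, and a slow passage meets resonances between them. We therefore need a force margin that holds on every torus and at every phase. For an attitude motion and a time interval $W$, let
$$Z_W=\Big\{\frac1{|W|}\int_Wfb\,dt:\ 0\le f\le\kappa\Big\}.$$
This set is compact and convex, and it contains $0$.

**Proposition 9.** Let $\kappa>\bar\kappa$. There are constants $c_1,C_1>0$ and a continuous $\alpha:[0,1)\to[0,\pi/2)$, zero near $0$ and tending to $\pi/2$ at $1$, with the following property. Consider any free motion with $0<\sigma<1$, $w>0$ and $n\cdot E_3=\cos\alpha(\sigma)$. If $|W|\ge C_1P(\sigma)$, then $Z_W$ contains the ball of radius $c_1\min(\sigma,1/P(\sigma))$ about $E_3$.

**Proof.** Fix $\xi\in(0,\xi_0)$ with $\kappa qr\sin\xi>\pi$. All constants below are independent of $\sigma$.

(a) *A weighted thrust.* By (12) and (13),
$$M(t)=\frac{\kappa q\sigma J_-\dot\phi}{\sin\beta}\in[\kappa qr,\kappa].$$
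Set $\zeta=\frac12\overline{Mw}$ and $\cos\alpha=\min(1,\zeta)$. By (14), $\zeta$ lies between two positive multiples of $1/P$. Also $\zeta\ge\frac\pi2\sqrt{1-\sigma^2}$. Hence $\alpha$ behaves as stated at both ends, and $\sin\alpha\le\sigma$.

(b) *Transverse force.* Let $W'\subset W$ be a longest interval on which $\phi$ makes a whole number $N$ of turns. Then $|W|-|W'|\le2\pi J_+$. Given an azimuth $\phi_*$, let $f_-$ equal $M$ at the times in $W'$ when $\phi$ is within $\xi$ of $\phi_*$ modulo $2\pi$, and $0$ otherwise. Define $f_+$ in the same way with $\pi-\xi$ in place of $\xi$.

Since $M\sin\beta\,dt=\kappa q\sigma J_-\,d\phi$, the two mean forces have the same component normal to $n$. It has azimuth $\phi_*$ and length
$$\frac{2N\kappa q\sigma J_-\sin\xi}{|W|}\ \ge\ \sigma\,\frac{\kappa qr\sin\xi}{\pi}\,\frac{|W'|}{|W|}.$$

(c) *Axial force.* The measure $Mw\,dt=\kappa q\sigma J_-\cot\beta\,d\phi$ has mass $2\zeta|W|+O(1)$ on $W'$. Consider arcs of length $2\xi$, one per turn. Pair each half-arc with the adjacent half-gap, whose length is $\pi-\xi$. Comparing $\cot\beta$ with its value at their common endpoint, (15) bounds the ratio of their masses by
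$$\lambda=\frac{e^{\mu\xi}-1}{1-e^{-\mu(\pi-\xi)}}.$$
The condition $\xi<\xi_0$ is exactly $\lambda<1$. The arcs therefore carry at most the fraction $\lambda/(1+\lambda)$ of the mass, up to $O(1)$.

The thrust $f_-$ acts on such a family of arcs, and $f_+$ acts on the complement of one. Their mean forces along $n$ are thus, respectively,
$$\text{at most }\ \frac{2\lambda}{1+\lambda}\zeta+O(1/|W|)\qquad\text{and at least }\ \frac{2}{1+\lambda}\zeta-O(1/|W|).$$

(d) *A cylinder of forces.* We have $1/|W|=O(\zeta/C_1)$. Choose $C_1$ large and let $\phi_*$ vary. By convexity, for some fixed $\gamma>0$ the set $Z_W$ contains the solid cylinder with axis $n$, center $\zeta n$, radius $(1+\gamma)\sigma$ and half-height $\gamma\zeta$.

If $\zeta\le1$, then $E_3$ lies in the middle plane of this cylinder, at distance $\sin\alpha\le\sigma$ from its axis. If $\zeta>1$, then $E_3=n$. In that case shrink the cylinder toward $0\in Z_W$ by the factor $1/\zeta\ge2/\kappa$. In both cases the required ball follows. ∎

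**Proposition 10.** If $\kappa>\bar\kappa$, the vehicle flips on the spot.

**Proof.** Put $n(\sigma)=\cos\alpha(\sigma)E_3+\sin\alpha(\sigma)E_1$. Let $\mathcal T_\sigma$ be the set of states with $|\Pi|=1$, parameter $\sigma$, $w>0$ and $n=n(\sigma)$. These sets depend continuously on $\sigma\in[0,1)$ in the Hausdorff distance, and in a Lipschitz way near $0$. The set $\mathcal T_0$ is the level spin.

Let $\sigma_0=\sqrt\eta$, and choose a nonresonant $\sigma_1\in[1-2\eta^2,1-\eta^2]$. Let $h$ be a large fixed multiple of $\log(1/\eta)$, and let $\delta=c_1\sqrt\eta/3$. For small $\eta$, Proposition 9 gives a ball of radius $3\delta$ in $Z_W$ whenever $\sigma_0\le\sigma\le\sigma_1$ and $|W|\ge h$.

We build the solution required in Section V-A from five arcs: entry, transfer, inversion, transfer, exit.

(a) *Entry and exit.* Pass from $\mathcal T_0$ to $\mathcal T_{\sigma_0}$ by $O(\eta^{-1/2})$ splices, each of size a small multiple of $\eta$, with $f=1$. The moment bound in (11) holds. Since $|b-E_3|=O(\sqrt\eta)$, an arc starting with $x=v=0$ ends with $v=O(1)$ and $x=O(\eta^{-1/2})$.

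In the same way, any state of $\mathcal T_{\sigma_0}$ is joined to $\mathcal T_0$. On this exit arc we prescribe $x=v=0$ at the end, which gives the same bounds at the start.

(b) *Inversion.* Consider the orbit of Euler's equation with $\sigma=1+\eta^2$ and $\Pi_1>0$, just beyond the separatrix. It passes the saddles $\pm e_2$ at a distance of order $\eta$, so its period is $O(\log(1/\eta))$. Along it, $w$ oscillates between $\pm\sqrt{1-q^2\sigma^2}$.

As $\cos\alpha(\sigma_1)\to0$, the orbit has a point with $\Pi_3=-n(\sigma_1)\cdot E_3$. At that point there is a rotation $R$ with
$$R\Pi=n(\sigma_1),\qquad Re_3=-E_3.$$
Follow the free motion through this state forward and backward until $w$ is maximal. There $\Pi=(q\sigma,0,\sqrt{1-q^2\sigma^2})$, so the state is within $O(\eta^2)$ of $\mathcal T_{\sigma_1}$. Two splices give an arc from $\mathcal T_{\sigma_1}$ to $\mathcal T_{\sigma_1}$ through $b=-E_3$, with moment $O(\eta^2)$.

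On this arc take $f=1$, and $x=v=0$ at the inversion. Then $|v|\le h$ and $|x|\le h^2$ along it.

(c) *Attitude during the transfers.* From the end of the entry arc, pass through the tori up to $\mathcal T_{\sigma_1}$ by splices of size at most $\varepsilon$. Free orbits are dense in $\mathcal T_{\sigma_1}$. After a sufficiently long wait, one more such splice therefore ends exactly at the first state of the inversion arc. From the last state of that arc, return to $\mathcal T_{\sigma_0}$ by splices of size at most $\varepsilon$, and attach an exit arc.

With $\eta$ fixed, choose $\varepsilon$ so small that the following hold on both transfers. First, $|u|\le c_0\eta\delta$. Second, on every interval of length at most $2h$, the vector $b$ stays within $\delta/\kappa$ of that of a free motion on some $\mathcal T_\sigma$ with $\sigma_0\le\sigma\le\sigma_1$. The second property follows from Gronwall's inequality. Comparing support functions, $Z_W$ then contains the ball of radius $2\delta$ about $E_3$ for $h\le|W|\le2h$. Inserting free motion makes each transfer as long as desired.

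(d) *Position during the transfers.* Steps (a) and (b) prescribe $(x,v)$ at both ends of each transfer, with $|x|\le h^2/\delta$ and $|v|\le h$. Proposition 3 supplies a thrust in $[\delta,\kappa-\delta]$ that matches these values exactly. The moment bound in (11) holds, and on all five arcs
$$|x|=O(h^2/\delta)=O\big(\eta^{-1/2}\log^2(1/\eta)\big)=o(1/\eta).$$
Section V-A now applies. This also completes the proof of the Theorem. ∎

## VI. Numerical Examples

The figures below are evaluations of the formulas, not simulations.

The vehicle in [1] has mass $1.225$ kg, $f_{max}=6.9939$ N and $J=\mathrm{diag}(0.0181,0.0196,0.0273)$ kg m². Thus $\kappa\approx2.33$, and part 3 of the Theorem applies. Its flips need a positive amount of room, whatever controller and allocation are used. For its inertia,
$$q\approx0.879,\qquad r\approx0.923,\qquad\mu\approx0.174,\qquad\bar\kappa\approx3.96.$$
With the same mass and inertia, a flip on the spot is impossible with 9.4 N rotors and possible with 12 N rotors.

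For a vehicle as in part 1, (6) gives $\theta^*\approx72^\circ$ at $\kappa=2$ and $\theta^*\approx143^\circ$ at $\kappa=3$. The limit tends to $180^\circ$ as $\kappa\to\pi$.

Small room requires fast rotation. By Proposition 4(i), any flip within 1 cm needs an angular rate above 24 rad/s. Our constructions also modulate the thrust at the spin frequency. Motor lag, rotor gyroscopic moments and drag, all absent from (1), will limit how far the results apply to hardware.

## VII. Conclusion and Future Work

The question of how close a quadrotor can stay to a fixed position during a flip was studied for the rigid-body model with bounded nonnegative rotor thrusts. With a principal thrust axis and a repeated moment of inertia, the critical thrust-to-weight ratio was shown to be $\pi$. The optimal order $T^{-2}$ of the room above this ratio and the exact tilt limit below it were obtained. With distinct moments, the ratio is $1$ for thrust along the intermediate axis and lies in $(\pi,\bar\kappa]$ for thrust along the major or minor axis. It is infinite for a non-principal thrust axis.

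The exact value of $\kappa^*$ in part 3 and the borderline case $\kappa=\pi$ in part 1 remain open. Feedback tracking of these maneuvers and the effect of motor bandwidth are natural next steps.

## Appendix

A *shrinking sequence* is a sequence of flights on $[-1,0]$ with $\max|x_k|\to0$. Since $|\ddot x_k|\le\kappa+1$, also $\max|v_k|\to0$. Maneuvers whose rooms tend to zero, prolonged backward by hover, give a shrinking sequence when any chosen instants $t_k$ are shifted to $0$.

**Proposition 1.** In a shrinking sequence with bounded $\Pi_k(0)$,
$$b_k(0)\to E_3,\qquad\omega_k(0)\times e_3\to0,\qquad\limsup_k|\omega_k(0)|^2\,|e_3\times Je_3|\le U.$$

**Proof.** By (1) and (4), the functions $(R_k,\omega_k)$ are uniformly bounded and Lipschitz. Any subsequence has a further subsequence along which they converge uniformly and $(f_k,u_k)$ converges weak-$*$. The limit satisfies (1) and the bounds in (2), with $x\equiv0$.

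Thus $fb=E_3$ almost everywhere, with $f\ge0$. Hence $b\equiv E_3$ and $\omega=\omega_3e_3$. It follows that
$$u=\dot\omega_3Je_3+\omega_3^2\,e_3\times Je_3.$$
The two terms are orthogonal, so $\omega_3^2|e_3\times Je_3|\le U$ almost everywhere. By continuity this holds at $t=0$. ∎

**Proposition 2.** Consider a shrinking sequence with $|\Pi_k(0)|\to\infty$, and a compact set $K$ of normalized states $(R,\Pi/|\Pi|)$. Suppose that for every neighborhood $\mathcal N$ of $K$ there is $\tau\in(0,1]$ such that, for all large $k$, the normalized state lies in $\mathcal N$ throughout $[-\tau,0]$. Then, for every $p\in\mathbb R^3$ and $T_0>0$, some free motion starting in $K$ satisfies
$$\frac{\kappa}{T_0}\int_0^{T_0}(p\cdot b)_+\,dt\ge p\cdot E_3.$$

**Proof.** Otherwise, by compactness, the left side is at most $p\cdot E_3-\gamma$ for some $\gamma>0$ and all initial states in a neighborhood $\mathcal N$ of $K$. Take the corresponding $\tau$, and put $L_k=|\Pi_k(0)|$.

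In the time variable $L_kt$, the pair $(R_k,\Pi_k/L_k)$ solves the attitude equations with a moment of size at most $U/L_k^2$. Moreover $|\Pi_k|/L_k\to1$ uniformly. Divide $[-\tau,0]$ into intervals of length $T_0/L_k$ and a shorter remainder. On these intervals the rescaled motion is uniformly within $o(1)$ of a free motion starting in $\mathcal N$. Since $f\,p\cdot b\le\kappa(p\cdot b)_+$, summation gives
$$p\cdot\big(v_k(0)-v_k(-\tau)\big)\le-\gamma\tau+o(1).$$
This contradicts $v_k\to0$. ∎

**Proposition 3.** There is a constant $C_2$, depending only on $\kappa$, with the following property. Let $0<\delta\le1\le h$ and $T\ge C_2h/\delta$. Let $b$ be a continuous unit vector function on $[0,T]$. Suppose that $Z_W$ contains the ball of radius $2\delta$ about $E_3$ for every interval $W\subset[0,T]$ with $h\le|W|\le2h$.

Then any two states $(x_0,v_0)$, $(x_1,v_1)$ with $|x_i|\le h^2/\delta$ and $|v_i|\le h$ are joined on $[0,T]$ by a solution of $\ddot x=fb-E_3$ with
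$$\delta\le f\le\kappa-\delta,\qquad|x|\le X:=C_2^2h^2/\delta.$$

**Proof.**

(a) *Support function.* The hypothesis implies $1+2\delta\le\kappa$. Put
$$\Gamma(t,p)=\max_{\delta\le f\le\kappa-\delta}p\cdot(fb(t)-E_3).$$
Clipping a thrust to $[\delta,\kappa-\delta]$ changes its mean force by at most $\delta$. Hence $\int_W\Gamma(t,p)\,dt\ge\delta|W||p|$ for constant $p$.

The function $\Gamma$ is $(\kappa+1)$-Lipschitz in $p$. Let $p(\cdot)\in H^2([0,T];\mathbb R^3)$. Partition $[0,T]$ into intervals with lengths in $[h,2h]$, and on each one compare $p$ with its value of largest norm. This gives

$$\int_0^T\Gamma(t,p(t))\,dt\ge\delta\|p\|_1-2(\kappa+1)h\|\dot p\|_1.\tag{16}$$

(b) *Interpolation.* There is an absolute constant $C_0\ge1$ such that, for $0<\ell\le T$,

$$\|\dot p\|_1+\|p\|_\infty+\ell\|\dot p\|_\infty\le C_0\big(\ell^{-1}\|p\|_1+\ell\|\ddot p\|_1\big).\tag{17}$$

To see this, rescale the inequality $\|p\|_{C^1}\le C(\|p\|_1+\|\ddot p\|_1)$ from the unit interval to intervals with lengths in $[\ell,2\ell]$, and sum.

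Take $C_2=2C_0(\kappa+1)$ and $\ell=C_2h/\delta$. The boundary term
$$B(p)=p(T)\cdot v_1-\dot p(T)\cdot x_1-p(0)\cdot v_0+\dot p(0)\cdot x_0$$
satisfies $|B(p)|\le2h(\|p\|_\infty+\ell\|\dot p\|_\infty)$. Combining (16) and (17),

$$\int_0^T\Gamma(t,p)\,dt-B(p)\ \ge\ \delta\|p\|_1-C_2h\big(\ell^{-1}\|p\|_1+\ell\|\ddot p\|_1\big)=-X\|\ddot p\|_1.\tag{18}$$

(c) *Separation.* The triples $(x(\cdot),x(T),v(T))$ produced from $(x_0,v_0)$ by thrusts in $[\delta,\kappa-\delta]$ form a compact convex subset of $L^2\times\mathbb R^6$. The target $\{x(\cdot):|x|\le X\text{ a.e.}\}\times\{(x_1,v_1)\}$ is closed and convex. If the two sets were disjoint, some continuous linear functional would have a maximum on the first that is smaller than its minimum on the second.

Every such functional can be written, for some $p\in H^2$, as
$$\int_0^T\ddot p\cdot x\,dt+p(T)\cdot v(T)-\dot p(T)\cdot x(T).$$
Integration by parts shows that its maximum on the first set is
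$$\int_0^T\Gamma(t,p)\,dt+p(0)\cdot v_0-\dot p(0)\cdot x_0.$$
Its minimum on the target is $-X\|\ddot p\|_1+p(T)\cdot v_1-\dot p(T)\cdot x_1$. By (18), the maximum is not smaller than the minimum. The two sets therefore intersect. ∎
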